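# The Star Degree Centrality Problem on Bipartite Graphs: Integrality Gaps and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

The *star degree centrality* (SDC) problem asks for an induced star with the largest open neighborhood. Camur, Sharkey, and Vogiatzis proved that it is $\mathcal{NP}$-complete on bipartite graphs, compared two integer programming formulations, and proposed studying a weighted version. We examine how far these results can be taken. First, we show that once the center is fixed, both formulations have integrality gap exactly $8/7$ on unweighted bipartite graphs. No valid inequality in the center and leaf variables reduces this gap, and our proof gives a $7/8$-approximation algorithm. We then consider edge weights, where each neighbor contributes its heaviest edge to the star. Assuming the Unique Games Conjecture, this problem is $\mathcal{NP}$-hard to approximate within $0.877$ on bipartite graphs. We nearly match this bound with a randomized algorithm of ratio $\sqrt3/2-\varepsilon\approx0.866$. Both weighted bounds also hold for maximization uncapacitated facility location under its standard shifted objective, where the best ratio known to us was $0.828$.

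Key words: Star degree centrality; Integrality gap; Hardness of approximation; Facility location

## 1 Introduction

Centrality measures rank the parts of a network by importance. The classical measures concern single nodes [Freeman 1978] and were later extended to groups [Everett and Borgatti 1999]. Vogiatzis and Camur [2019] required the group to be an induced star and used the resulting star degree centrality (SDC) to identify essential proteins.

Camur et al. [2022] gave a smaller integer programming formulation for SDC, together with a decomposition algorithm, and proved that the problem remains $\mathcal{NP}$-complete on bipartite graphs. They suggested two further directions: finding new valid inequalities, and using interaction scores as weights. We study the limits of both directions on bipartite graphs.

The closest earlier guarantee comes from facility location. With a fixed center, bipartite SDC is an instance of the maximization problem of Cornuéjols et al. [1977], who obtained the ratio $1-1/e$. Ageev and Sviridenko [1999] improved this to $2(\sqrt2-1)\approx0.828$ by rounding a linear program (LP), and ruled out an approximation scheme unless $\mathcal P=\mathcal{NP}$. We know of no later improvement. The problem is also a special case of MAX SAT, for which Avidor et al. [2005] give the ratio $0.7968$ and a conjectured ratio of $0.8434$. Our results are as follows.

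| Weights | Ratio achieved | Limit proved |
|---|---|---|
| Unit | $7/8$, deterministic | $7/8$, relative to the fixed-center LP |
| Nonnegative | $\sqrt3/2-\varepsilon$, in expectation | $0.8769\ldots+\varepsilon$ is $\mathcal{NP}$-hard, assuming the Unique Games Conjecture |

The first row rests on a new sharp inequality for hypergraph covers, in the spirit of Chvátal and McDiarmid [1992]. Its proof adapts the degree weights of Caro and Tuza [1991] to fractional covers. Our hardness reduction uses the pairwise independence method of Austrin and Mossel [2009], which Austrin and Håstad [2013] developed for constraints without negations. Our weighted algorithm rounds a semidefinite program by a random projection followed by randomized rounding, as in Feige and Langberg [2006]. We choose a Gaussian bell curve as the rounding function, which gives a closed formula for the probability of missing a set of any size.

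Section 2 defines the problem. Section 3 determines the integrality gap and introduces the semidefinite relaxation. Section 4 proves the hardness result, and Section 5 presents the weighted algorithm. Section 6 concludes. Elementary estimates are proved in the online supplement, which follows the references.

## 2 Problem Definition

Let $G=(V,E)$ be an undirected graph with rational edge weights $w_{ij}\ge0$. An *induced star* centered at $v$ is a set $S=\{v\}\cup L$, where the leaf set $L\subseteq N(v)$ is independent. Its open neighborhood $N(S)$ consists of the nodes outside $S$ that have a neighbor in $S$.

**Definition 1.** The *value* of an induced star $S$ is
$$\sum_{j\in N(S)}\max\{w_{ij}: i\in S,\ (i,j)\in E\}.$$
We write $\vartheta_v$ for the largest value of a star centered at $v$. The *weighted SDC problem* asks for a star of value $\max_v\vartheta_v$.

With unit weights the value is $|N(S)|$, and we recover the SDC problem. Counting one edge per neighbor follows the stochastic model of Camur et al. [2023].

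**Example 1.** Join a node $v$ to four nodes. For each pair of these four, add a node adjacent to exactly that pair. This bipartite graph has 11 nodes. With unit weights, stars at $v$ with $0,1,2,3,4$ leaves have values $4,6,7,7,6$. Every other node has only seven other nodes within distance two. Hence the optimum is $\vartheta_v=7$.

Our algorithms need only that $G$ is triangle-free, while all our examples are bipartite. Fix a center $v$. Let $A=N(v)$, let $B$ be the set of nodes at distance two from $v$, and put $C_b=N(b)\cap A$ for $b\in B$. Every $L\subseteq A$ is a feasible leaf set, and its value is
$$\sum_{a\in A\setminus L}w_{va}+\sum_{b\in B}\max_{a\in L\cap C_b}w_{ab},\tag{1}$$
where an empty maximum is zero.

Sort the edges from $b$ to $C_b$ by weight as $w_1\ge\dots\ge w_k$, and set $w_{k+1}=0$. The term of $b$ is the sum of $w_j-w_{j+1}$ over those $j$ for which $L$ contains one of the first $j$ nodes. Thus (1) can be rewritten in polynomial time as
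$$\Phi(L)=\sum_{a\in A\setminus L}c_a+\sum_{C\in\mathcal C:\ C\cap L\ne\emptyset}p_C,\tag{2}$$
where $c,p\ge0$ and $\mathcal C$ is a family of nonempty subsets of $A$. For a vector $\ell$, we write $\ell(C)=\sum_{a\in C}\ell_a$.

## 3 Mathematical Formulations

### 3.1 The Linear Relaxations

The formulation [NIP] of Camur et al. [2022] has binary variables $x_i,\ell_i,z_i$ for the center, the leaves, and the neighbors. It maximizes $\sum_i z_i$ subject to $\sum_i x_i=1$ and, for every $i\in V$,
$$x_i+\ell_i+z_i\le1,\qquad z_i\le\sum_{j\in N(i)}(x_j+\ell_j),$$
$$\ell_i\le\sum_{j\in N(i)}x_j,\qquad \sum_{j\in N(i)}\ell_j\le|N(i)|(1-\ell_i).$$
In the same variables, the earlier formulation [VCIP] replaces the last family by $\ell_i+\ell_j\le1$ for $(i,j)\in E$. On a triangle-free graph, fixing $x_v=1$ reduces both LP relaxations to
$$LP_v=\max_{\ell\in[0,1]^A}\ \sum_{a\in A}(1-\ell_a)+\sum_{b\in B}\min\{1,\ell(C_b)\}.\tag{3}$$

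**Theorem 1.** *In a triangle-free graph with unit weights, $\vartheta_v\ge\frac78LP_v$ for every node $v$. A star meeting this bound can be found in deterministic polynomial time. Equality holds for a bipartite graph.*

Trying every center therefore gives a $7/8$-approximation algorithm. We derive the theorem from a statement about hypergraphs. A *cover* is a set of nodes meeting every edge. A *fractional cover* is a vector $\ell\in[0,1]^A$ with $\ell(C)\ge1$ for every edge $C$. Let $\tau$ and $\tau^*$ be their respective minimum sizes.

**Theorem 2.** *Every hypergraph with node set $A$ and nonempty, possibly repeated, edges $(C_b)_{b\in B}$ satisfies*
$$8\tau\le7\tau^*+|A|+|B|.$$
*A cover meeting this bound can be found in polynomial time.*

The proof uses a potential function. For $0<t<1$, set $\psi_0=1$ and
$$\psi_d=\frac{d(1-t)}{t+d(1-t)}\,\psi_{d-1}\qquad(d\ge1),\tag{4}$$
with one exception: if $t\le1/2$, set $\psi_2=1-4t/3$. Let $\varphi_t$ be the function on $[0,\infty)$ that interpolates linearly between the values $\varphi_t(dt)=1-\psi_d$. On its $d$th piece, $((d-1)t,dt]$, its slope is $\rho_d=(\psi_{d-1}-\psi_d)/t>0$.

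Whenever (4) applies at $d$, we have
$$\rho_d=\frac{\psi_d}{d(1-t)},\qquad \varphi_t(s)=1-\rho_d(d-s)\quad\text{on the $d$th piece}.\tag{5}$$
In particular, $\rho_1=1$. We have $\rho_2=1/3$ if $t\le1/2$, and $\rho_2=(1-t)/(2-t)<1/3$ otherwise. For $d\ge3$, the inequality $\psi_d<1-t$ gives $\rho_d<1/3$. Together with (5), these facts show that the slopes decrease, so $\varphi_t$ is concave.

**Lemma 1.** *For $0<t<1$ and $s\ge0$, we have $\varphi_t(s)\le(1+7t+s)/8$.*

*Proof.* See Appendix A. □

*Proof of Theorem 2.* Take an optimal fractional cover $\ell$. Discard the nodes with $\ell_a=0$. Select each node with $\ell_a=1$, at cost $1=(1+7\ell_a)/8$. Throughout, selecting a node includes deleting it and all edges containing it.

For each remaining edge $C$, give each $a\in C$ the *share* $\ell_a/\ell(C)\le\ell_a$. The shares of an edge sum to one. Let the *load* $s_a$ be the sum of the shares of $a$ in the edges still present. By Lemma 1, it suffices to cover these edges with at most
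$$\Psi=\sum_a\varphi_{\ell_a}(s_a)$$
nodes, since the loads sum to at most $|B|$.

Ignore nodes of zero load. The *slope* of $a$ is the slope of the piece of $\varphi_{\ell_a}$ containing $s_a$. Suppose that $a$ lies in $k$ edges and that all nodes have slope at least $\rho$. Selecting $a$ lowers the other loads by $k-s_a$ in total. By concavity, it lowers $\Psi$ by at least
$$\varphi_{\ell_a}(s_a)+\rho(k-s_a).\tag{6}$$
We repeatedly use the first applicable case below.

1. *Some node has slope less than $1/3$.* Select a node $a$ of minimum slope, and let its load lie in the $d$th piece. Identity (5) applies to this piece. Each share of $a$ is at most $\ell_a$, so $k\ge d$. Hence (6) is at least one.

2. *Some node lies in at least three edges.* All slopes are now at least $1/3$. Selecting this node lowers $\Psi$ by at least $s_a/3+(3-s_a)/3=1$.

3. *Every node lies in at most two edges and has slope at least $1/3$.* We finish with a matching, as follows.

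In the last case, either $s_a\le\ell_a$ and the potential of $a$ is $s_a$, or $\ell_a<s_a\le2\ell_a$ and it is $(2\ell_a+s_a)/3$. Either way, the potential of $a$ is at least $2s_a/3$, and at least each individual share of $a$.

Form a multigraph whose vertices are the $q$ remaining hyperedges. Each node lying in two hyperedges becomes a link between them. A maximum matching $M$, together with one node from every unmatched hyperedge, gives a cover of size at most $q-|M|$. By the Tutte–Berge formula, there is a vertex set $U$ such that
$$q-|M|=\sum_K\lceil|K|/2\rceil,$$
where $K$ ranges over the components left after deleting $U$.

No node lies in hyperedges of two different components. If $|K|=1$, the nodes in its hyperedge have total potential at least one. If $|K|\ge2$, the nodes in its hyperedges have total potential at least $2|K|/3\ge\lceil|K|/2\rceil$. Thus $q-|M|\le\Psi$, as required. □

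*Proof of Theorem 1.* Suppose that $\ell(C_b)<1$ in (3). Raising one coordinate in $C_b$ by $1-\ell(C_b)$ preserves feasibility and does not decrease the objective. It also preserves integrality. Consequently,
$$LP_v=|A|+|B|-\tau^*,\qquad \vartheta_v=|A|+|B|-\tau.$$
Theorem 2 now gives the inequality and the algorithm. In Example 1, the vector $\ell\equiv1/2$ has value 8, while $\vartheta_v=7$. □

**Remark 1.** In the variables $(x,\ell)$, this fractional point is the average of the stars with $L=\emptyset$ and $L=A$. No valid inequality in these variables, which describe the star in the master problem of Camur et al. [2022], can remove it. Their strongest objective bound, from their Algorithm 3, equals 9 at $v$ and does not remove it either.

**Remark 2.** Theorem 1 needs the center to be fixed. In $k\ge2$ disjoint copies of $K_{k,k}$, put $x_v=1/k$ on one node of each copy and $\ell_a=1/k$ on its neighbors. Both relaxations then reach $k(k-1)$, while every star has value less than $2k$.

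### 3.2 A Semidefinite Relaxation

With weights, the natural extension of (3) maximizes $\sum_a c_a(1-\ell_a)+\sum_Cp_C\min\{1,\ell(C)\}$. A standard complete-graph example shows that this LP cannot improve on the ratio of Ageev and Sviridenko [1999].

**Example 2.** Let $|A|=k$, $c_a=1/k$, and $\gamma=(1+\sqrt2)/2$. For each ordered pair $(a,a')$, take the set $\{a,a'\}$ with weight $\gamma/k^2$. Leaving out a fraction $u$ of $A$ gives value $u+\gamma(1-u^2)\le\sqrt2$. The LP value of $\ell\equiv1/2$ tends to $1/2+\gamma$, and $\sqrt2/(1/2+\gamma)=2(\sqrt2-1)$.

We therefore introduce a symmetric matrix $Y$ representing the products $\ell_a\ell_{a'}$.

[SDP]:
$$\begin{aligned}
\max\ &\sum_{a\in A}c_a(1-\ell_a)+\sum_{C\in\mathcal C}p_Cz_C&&&&\text{(7a)}\\
\text{s.t. }&Y\succeq\ell\ell^{\mathsf T},\quad Y_{aa}=\ell_a,\quad Y_{aa'}\ge0,&&\forall a,a'\in A&&\text{(7b)}\\
&\ell_a\le z_C\le1,&&\forall a\in C\in\mathcal C&&\text{(7c)}\\
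&z_C+\sum_{a'\in C\setminus\{a\}}Y_{aa'}\le\ell(C),&&\forall a\in C\in\mathcal C.&&\text{(7d)}
\end{aligned}$$

The first condition is a linear matrix inequality by the Schur complement. Constraints (7d) are the union bounds of Kounias [1968]. For a leaf set $L$, take its incidence vector $\ell$, set $Y=\ell\ell^{\mathsf T}$, and let $z_C$ indicate whether $L$ meets $C$. Then (7d) is an equality if $a\in L$, and reads $z_C\le|L\cap C|$ otherwise. Hence [SDP] is a polynomial-size relaxation of (2).

## 4 Complexity Discussion

Let $\alpha^*=0.8769\ldots$ be the positive root of
$$\alpha+(3\alpha/4)^5=1.$$

**Definition 2.** (Unique Games) An instance is a bipartite graph with sides $P$ and $Q$, and a permutation $\pi_{pq}$ of $[R]$ for each edge. A labeling $\lambda:P\cup Q\to[R]$ satisfies $(p,q)$ if $\pi_{pq}(\lambda(q))=\lambda(p)$. The value of the instance is the largest fraction of edges satisfied by one labeling.

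The Unique Games Conjecture [Khot 2002] states that for every $\eta>0$ there is an $R$ for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\eta$ from value at most $\eta$. We may assume that $R\ge5$.

**Theorem 3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the weighted SDC problem on bipartite graphs within $\alpha^*+\varepsilon$. This holds whether or not the center is prescribed.*

We use one analytic result. For $f:\mathbb F_4^R\to[0,1]$ with Efron–Stein decomposition $f=\sum_{J\subseteq[R]}f_J$, put
$$\mathrm{Inf}_i^{\le d}(f)=\sum_{J\ni i,\ |J|\le d}\mathbb E f_J^2.$$
These influences are convex in $f$, are at most one, and sum to at most $d$.

**Lemma 2** (Mossel [2010]; see also Austrin and Mossel [2009]). *Let $\nu$ be a pairwise independent distribution on $\mathbb F_4^5$ with uniform marginals and full support. For every $\delta>0$ there are $d,\theta>0$, independent of $R$, with the following property. Draw $(X_i^1,\dots,X_i^5)$ from $\nu$, independently for $i\in[R]$. If $f:\mathbb F_4^R\to[0,1]$ has $\mathrm{Inf}_i^{\le d}(f)<\theta$ for all $i$, then*
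$$\Big|\mathbb E\prod_{j=1}^5f(X^j)-(\mathbb Ef)^5\Big|\le\delta.$$

*Proof of Theorem 3.* For uniform $(s,t)\in\mathbb F_4^2$, consider the five values $s$ and $t+\kappa s$, where $\kappa\in\mathbb F_4$. They are uniform and pairwise independent, and at least one is always zero. Fix a small rational $\delta>0$. Let $\nu$ follow this distribution with probability $1-\delta$, and be uniform on $\mathbb F_4^5$ otherwise. Take $d,\theta$ from Lemma 2, and choose $\eta<\min\{\delta,\delta\theta^2/(4d)\}$.

Given a Unique Games instance, let $A=Q\times\mathbb F_4^R$. Generate a random tuple in $A^5$ as follows. Choose $p\in P$ with probability proportional to its degree, and choose five independent uniform edges $(p,q_j)$ at $p$. Draw $X^1,\dots,X^5$ as in Lemma 2. The $j$th entry of the tuple is $(q_j,X^j\circ\pi_{pq_j})$. All five entries have the same distribution $\mu$, and $\mu(a)\le4^{-R}$ for every $a$.

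Put $u_0=3\alpha^*/4$ and $\gamma_0=1/(5u_0^4)\approx1.07$, and take a rational $\gamma$ within $\delta$ of $\gamma_0$. Join a node $v$ to each $a\in A$ with weight $\mu(a)$. For each possible tuple $b$, add a node joined to the entries of $b$ by edges of weight $\gamma\Pr(b)$. This graph is bipartite and has polynomial size. A star at $v$ with leaf set $L$ has value
$$\mu(A\setminus L)+\gamma\Pr(\text{the tuple meets }L).$$

Suppose first that a labeling $\lambda$ satisfies at least a $1-\eta$ fraction of the edges. Take $L=\{(q,X):X_{\lambda(q)}=0\}$, so that $\mu(L)=1/4$. If all five sampled edges are satisfied, the $j$th entry belongs to $L$ exactly when $X^j_{\lambda(p)}=0$. Hence the tuple meets $L$ with probability at least $1-5\eta-\delta$, and
$$\vartheta_v\ge3/4+\gamma_0-O(\delta).$$

Suppose now that the instance has value at most $\eta$. We consider the three kinds of center.

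1. *The center is $v$.* Let $u=\mu(A\setminus L)$. Let $f_q(X)$ indicate that $(q,X)\notin L$, and let $f_p(X)$ be the average of $f_q(X\circ\pi_{pq})$ over the edges at $p$. The tuple misses $L$ with probability $\mathbb E_p\mathbb E\prod_jf_p(X^j)$.

   Call $p$ *exceptional* if $\mathrm{Inf}_i^{\le d}(f_p)\ge\theta$ for some $i$, and label it with such an $i$. By convexity, at least a $\theta/2$ fraction of its edges $(p,q)$ have $\mathrm{Inf}^{\le d}_{\pi_{pq}^{-1}(i)}(f_q)\ge\theta/2$. Each $f_q$ has at most $2d/\theta$ coordinates with influence this large. Label $q$ with a random one, if there is any. In expectation, this satisfies at least a $\theta^2/(4d)$ fraction of the edges at exceptional nodes. By the choice of $\eta$, the node $p$ is exceptional with probability at most $\delta$.

   Lemma 2 and Jensen's inequality show that the tuple misses $L$ with probability at least $\mathbb E_p(\mathbb Ef_p)^5-2\delta\ge u^5-2\delta$. The concave function $u+\gamma_0(1-u^5)$ is maximized at $u_0$, and $1-u_0^5=\alpha^*$. The value of the star is therefore at most
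   $$\alpha^*(3/4+\gamma_0)+O(\delta).$$

2. *The center is $a\in A$.* Every edge meeting the star meets $v$ or a tuple containing $a$. These edges weigh at most $1+25\gamma4^{-R}<1.1$ in total.

3. *The center is a tuple.* Every edge meeting the star meets an entry of that tuple. These edges weigh at most $5(1+5\gamma)4^{-R}<1$ in total.

Since $\alpha^*(3/4+\gamma_0)>1.5$, the bound in the first case holds for every star. Taking $\delta$ sufficiently small proves the theorem. □

## 5 Solution Methodology

Algorithm 1 rounds [SDP] using the function
$$\beta(t)=\frac5{12}+\frac{28}{15}\,t.$$

**Algorithm 1: Rounding at a given center $v$**

1. Write the objective in the form (2), and solve [SDP] to obtain $(\ell,Y,z)$.
2. Draw a centered Gaussian vector $\xi$ with covariance $\frac32(Y-\ell\ell^{\mathsf T})$.
3. Given $\xi$, leave out each $a\in A$ independently with probability $\exp\big(-\frac12(\xi_a-\beta(\ell_a))^2\big)$.
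4. Return the set $L$ of remaining nodes as the leaves.

**Theorem 4.** *For every $\varepsilon>0$, there is a randomized polynomial-time algorithm for the weighted SDC problem on triangle-free graphs whose expected value is at least $\sqrt3/2-\varepsilon$ times the optimum. This holds whether or not the center is prescribed.*

For $C\subseteq A$, let $\Gamma$ be the covariance matrix of $(\xi_a)_{a\in C}$, and let $\boldsymbol\beta=(\beta(\ell_a))_{a\in C}$. Diagonalizing $\Gamma$ and evaluating one-dimensional Gaussian integrals gives
$$-2\ln\Pr(L\cap C=\emptyset)=\ln\det(I+\Gamma)+\boldsymbol\beta^{\mathsf T}(I+\Gamma)^{-1}\boldsymbol\beta.\tag{8}$$
We use this identity for both kinds of term in (2).

### 5.1 Neighbors of the Center

**Proposition 1.** *Every $a\in A$ satisfies $\Pr(a\notin L)\ge\frac{\sqrt3}2(1-\ell_a)$.*

*Proof.* By (8) with $C=\{a\}$, this is an inequality in one variable. See Appendix B. □

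### 5.2 Neighbors of the Leaves

The next lemma is the Gaussian case of the geometric Brascamp–Lieb inequality [Ball 1989]. We include its short proof.

**Lemma 3.** *If $0\preceq\Gamma\preceq D$ and $D$ is diagonal, then*
$$\ln\det(I+\Gamma)\ge\sum_{a:\,D_{aa}>0}\frac{\Gamma_{aa}}{D_{aa}}\ln(1+D_{aa}).$$

*Proof.* If $D_{aa}=0$, the corresponding row of $\Gamma$ vanishes and can be omitted. Write $\Gamma=D^{1/2}KD^{1/2}$ with $0\preceq K\preceq I$, and put
$$F(s)=\ln\det\big(I-K+K^{1/2}(I+D)^sK^{1/2}\big).$$
The Cauchy–Binet formula, applied to the block matrix $[\,(I-K)^{1/2}\ \ K^{1/2}(I+D)^{s/2}\,]$, writes this determinant as a nonnegative combination of exponentials in $s$. Thus $F$ is convex. Since $F(0)=0$,
$$\ln\det(I+\Gamma)=F(1)\ge F'(0)=\sum_aK_{aa}\ln(1+D_{aa}).\qquad\square$$

For $t\in[0,1]$, $e\ge0$, and a real parameter $T$, define
$$H_T(t,e)=\frac{(\beta(t)+Tt)^2}{1+\frac32(t+e)}+\frac{10t(1-t)}{7+4(t+e)}.$$

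**Lemma 4.** *For all $s,e\ge0$:*

1. $\ln(1+3s/2)\ge10s/(7+4s)$;
2. $(1+e)H_0(t,e)\ge7t/3$ *for* $0\le t\le1/2$;
3. $(1+e)H_{43/30}(t,e)\ge5.39\,t$ *for* $0\le t\le1$.

*Proof.* See Appendix C. □

**Proposition 2.** *Every $C\in\mathcal C$ satisfies $\Pr(L\cap C\ne\emptyset)\ge\frac{\sqrt3}2z_C$.*

*Proof.* Restrict all vectors and matrices to $C$. Write $z=z_C$ and $e=\ell(C)-z$. By (7b) and (7d), the off-diagonal entries in each row of $Y$ are nonnegative and sum to at most $e$. Hence $e\ge0$, and diagonal dominance gives $Y\preceq\operatorname{diag}(\ell_a+e)$. With $D=\frac32\operatorname{diag}(\ell_a+e)$, we obtain
$$0\preceq\Gamma\preceq D-\tfrac32\ell\ell^{\mathsf T}\preceq D.$$
Since $\Gamma_{aa}=\frac32\ell_a(1-\ell_a)$, Lemmas 3 and 4(1) give
$$\ln\det(I+\Gamma)\ge\sum_{a\in C}\frac{10\ell_a(1-\ell_a)}{7+4(\ell_a+e)}.$$

For every vector $y$ and real $T$, we also have
$$\begin{aligned}
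\boldsymbol\beta^{\mathsf T}(I+\Gamma)^{-1}\boldsymbol\beta
&\ge2y^{\mathsf T}\boldsymbol\beta-y^{\mathsf T}(I+\Gamma)y\\
&\ge2y^{\mathsf T}\boldsymbol\beta-y^{\mathsf T}(I+D)y+\tfrac32(y^{\mathsf T}\ell)^2\\
&\ge2y^{\mathsf T}(\boldsymbol\beta+T\ell)-y^{\mathsf T}(I+D)y-\tfrac23T^2.
\end{aligned}$$
Choose $y=(I+D)^{-1}(\boldsymbol\beta+T\ell)$ and substitute both estimates into (8). This gives
$$-2\ln\Pr(L\cap C=\emptyset)\ge\sum_{a\in C}H_T(\ell_a,e)-\tfrac23T^2.\tag{9}$$

It remains to make the right-hand side at least $\Lambda(z)=-2\ln(1-\sqrt3z/2)$. The function $\Lambda$ is convex, with
$$\Lambda(0)=0,\qquad\Lambda(1/2)<1.135,\qquad\Lambda(1)<4.0203.$$
Also, $\ell(C)/(1+e)=(z+e)/(1+e)\ge z$.

If $z\le1/2$, then every $\ell_a\le1/2$ by (7c). With $T=0$, Lemma 4(2) bounds (9) below by $7z/3$. This is at least $\Lambda(z)$ at both ends of $[0,1/2]$, and hence throughout.

If $z\ge1/2$, take $T=43/30$, so that $\frac23T^2<1.3697$. Lemma 4(3) bounds (9) below by $5.39z-1.3697$. This is at least $\Lambda(z)$ at both ends of $[1/2,1]$, and hence throughout. □

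*Proof of Theorem 4.* By Propositions 1 and 2, $\mathbb E\,\Phi(L)$ is at least $\sqrt3/2$ times the value of [SDP], which is at least $\vartheta_v$. If no center is prescribed, we try each one and keep the best star. As usual, solving the program and sampling to finite precision costs an arbitrarily small $\varepsilon$ [Goemans and Williamson 1995]. □

### 5.3 Facility Location

Given opening costs $c_i\ge0$ and profits $r_{ij}$, the maximization uncapacitated facility location problem asks for a nonempty set $S$ maximizing
$$Z(S)=\sum_j\max_{i\in S}r_{ij}-\sum_{i\in S}c_i.$$
Following Cornuéjols et al. [1977] and Ageev and Sviridenko [1999], ratios refer to the shifted objective $Z(S)-Z_0$, where $Z_0=\sum_j\min_ir_{ij}-\sum_ic_i$.

**Corollary 1.** *For every $\varepsilon>0$, the shifted objective admits a randomized $(\sqrt3/2-\varepsilon)$-approximation. Assuming the Unique Games Conjecture, approximating it within $\alpha^*+\varepsilon$ is $\mathcal{NP}$-hard.*

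*Proof.* Try each facility $i_0$ as an open one. For $S=L\cup\{i_0\}$ with $i_0\notin L$, the shifted objective is a nonnegative constant plus
$$\sum_{i\notin S}c_i+\sum_j\max_{i\in L}\,(r_{ij}-r_{i_0j})^+.$$
This has the form (1), so Algorithm 1 applies. For hardness, use the proof of Theorem 3 with $A$ as the facilities, costs $\mu(a)$, and the tuples as clients. The profits are the edge weights, with profit zero for nonadjacent pairs. Then $Z(L)-Z_0$ is the value of the star at $v$ with leaf set $L$. □

## 6 Conclusion

On unweighted bipartite graphs, both formulations of SDC have integrality gap exactly $8/7$ after the center is fixed. Inequalities that improve this bound must involve the neighborhood variables. With edge weights, the best achievable ratio lies between $0.866$ and $0.877$, where the upper limit assumes the Unique Games Conjecture and that $\mathcal{NP}$ has no randomized polynomial-time algorithms.

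Two questions remain open. We have not shown that $\alpha^*$ is attainable in the weighted problem. In addition, our hardness construction needs unequal weights, so it does not determine how far an algorithm can exceed $7/8$ with unit weights.

# Online Supplement

## Appendix A: Proof of Lemma 1

It suffices to check the breakpoints $s=dt$. We must therefore show that
$$g_d=8\psi_d-7+(7+d)t\ge0\qquad(d\ge0).$$
We have $g_0=1+7t$ and $g_1=1$. Whenever (4) applies,
$$(t+d(1-t))\,g_d=d(1-t)\,g_{d-1}+t(7t+d-7).\tag{10}$$
Thus nonnegativity passes from $g_{d-1}$ to $g_d$ once $7t+d\ge7$.

Suppose that $t=1/2+u$ with $u>0$. Then $(2-t)g_2=1/4+7u^2$, so $g_2\ge1/6$. It follows that
$$(3-2t)g_3\ge(1/4-u/2)+(-1/4+3u+7u^2)\ge0.$$
Equation (10) settles all $d\ge4$.

Now suppose that $t\le1/2$, and put $u=t-0.4\le0.1$. Direct substitution gives
$$g_2=1-5t/3>0,\qquad(3-2t)g_3=3(1-2t)^2\ge0,$$
and
$$\begin{aligned}
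(3-2t)(4-3t)g_4&=12-69t+123t^2-62t^3\\
&=0.112-0.36u+(48.6-62u)u^2>0.
\end{aligned}$$
If $t\ge2/7$, equation (10) settles all $d\ge5$.

If $t<2/7$, then $u<-4/35$ and the last expression exceeds $0.72$. Hence $g_4\ge0.06$. Using $t(2-7t)\le1/7$ in (10), we get
$$(5-4t)g_5\ge\tfrac{25}7(0.06)-\tfrac17=\tfrac1{14},$$
so $g_5\ge1/70$. Similarly, $t(1-7t)\le1/28$ gives $(6-5t)g_6\ge3/49-1/28>0$. Equation (10) settles all $d\ge7$. □

## Appendix B: Proof of Proposition 1

The claim is trivial if $\ell_a=1$. Otherwise, put $t=\ell_a$ and $W=1+\frac32t(1-t)\ge1$. By (8), the claim is equivalent to
$$h(t):=W\ln\frac4{3(1-t)^2W}-\beta(t)^2\ge0.$$
Set $r=t/(1-t)$ and $k(r)=r+2r^2-6\ln(1+r)$. Differentiating twice gives
$$\begin{aligned}
h''(t)&=11-3\ln\tfrac43-2\left(\tfrac{28}{15}\right)^2+k(r)+3\ln W-\frac{(W')^2}{W}\\
&\ge3.16+k(r)-(W')^2.
\end{aligned}$$

If $1/9\le t\le8/9$, then $(W')^2\le49/36$. The tangent to $\ln(1+r)$ at $r=2/3$ gives $k(r)\ge2r^2-2.6r-0.665\ge-1.51$.

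For all other $t$, we have $r<1/8$ or $r>8$. Then $k(r)\ge2r^2-5r\ge-5/8$, while $(W')^2\le9/4$.

In both cases, $h''(t)\ge1/4$. Finally,
$$h(1/3)=\tfrac43\ln\tfrac94-\left(\tfrac{187}{180}\right)^2>0.0019,$$
$$h'(1/3)=\tfrac12\ln\tfrac94+\tfrac72-2\cdot\tfrac{187}{180}\cdot\tfrac{28}{15}\in(0,\,0.027).$$
Taylor's theorem yields $h(t)\ge h(1/3)-2h'(1/3)^2>0$ throughout $[0,1)$. □

## Appendix C: Proof of Lemma 4

**Part 1.** The difference of the two sides vanishes at $s=0$, and its derivative has the sign of $48s^2-42s+7$. Its only local minimum on $(0,\infty)$ is at $(21+\sqrt{105})/48\in[0.65,0.652]$. There the difference is at least $\ln1.975-6.52/9.608>0.001$.

**Part 2.** The arithmetic–geometric mean inequality gives $\beta(t)^2\ge28t/9$. For $t\le1/2$, the two denominators in $H_0$ are at most $\frac74(1+e)$ and $9(1+e)$. Hence
$$(1+e)H_0(t,e)\ge\tfrac{16}9t+\tfrac59t=\tfrac73t.$$

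**Part 3.** Here $\beta(t)+Tt=5/12+3.3t$. Multiply $(1+e)H_T(t,e)-5.39t$ by the two positive denominators in $H_T$. The result is $P_0+P_1e+P_2e^2$, where the following coefficients are exact:
$$\begin{aligned}
P_0&=\tfrac{175}{144}+\left(\tfrac{25}{36}-8.48\right)t+14.075t^2-3.78t^3,\\
P_1&=\tfrac{275}{144}+\left(\tfrac{25}{36}-22.905\right)t+56.11t^2+28.56t^3,\\
P_2&=\tfrac{25}{36}-6.34t+28.56t^2.
\end{aligned}$$

With $u=t-0.3\le0.7$, we have
$$\begin{aligned}
P_0&\ge1.215-7.786t+14.075t^2-3.78t^3\\
&=0.04389-0.3616u+(10.673-3.78u)u^2\\
&\ge0.04389-0.3616u+8u^2>0.03.
\end{aligned}$$
The tangent inequality $t^3\ge t/12-1/108$, valid for $t\ge0$, gives
$$P_1\ge1.644-19.831t+56.11t^2>-\tfrac15.$$
Completing the square gives $P_2\ge25/36-6.34^2/114.24>1/3$. Therefore
$$P_0+P_1e+P_2e^2\ge0.03-\frac e5+\frac{e^2}3=\frac{(e-0.3)^2}3\ge0.\qquad\square$$
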